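# Strong Consistency of REGO by Counting Points in Bins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that REGO, the rank-based estimator of Rényi information of Póczos, Kirshner and Szepesvári, is strongly consistent. A fine histogram of a uniform sample is nearly flat, so passing to ranks distorts distances only by a factor close to one and a negligible additive term. This observation replaces both the Dvoretzky–Kiefer–Wolfowitz inequality and the two-case perturbation analysis of the original proof. It also extends the theorem from $d\ge3$, $1/2<\alpha<1$ to all $d\ge2$, $0<\alpha<1$, which confirms their conjecture in dimension two.

## 1 Introduction

Rényi information measures the dependence among the coordinates of a random vector. Póczos et al. (2010) estimate it by replacing the observations with their coordinatewise ranks and computing the cost of an optimal graph on the resulting points. Their main theorem is that this estimator, REGO, converges almost surely when the dimension $d$ is at least 3 and the order $\alpha$ lies in $(1/2,1)$.

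For independent points, the asymptotic cost of such graphs is classical. Rank vectors are dependent, and the work lies in showing that they have the same asymptotic cost as the independent copula sample they approximate. The original proof bounds how far each point moves. It then converts this into a bound on the cost, by different arguments for small and large edge exponents.

We compare the distances directly. A difference of two ranks is the number of observations in an interval, and this number can be read off a histogram. The resulting comparison is multiplicative, so it can be raised to any power. The passage to ranks then needs only a binomial tail bound and the Borel–Cantelli lemma.

Sections 2 and 3 recall the problem, the estimator and the earlier proofs. Section 4 contains the new proof, and Section 5 compares it with the old one.

## 2 Problem Setup

Let $\mathbf X,\mathbf X_1,\mathbf X_2,\ldots$ be i.i.d. random vectors in $\mathbb R^d$ with density $f$, and write $\mathbf X_t=(X_{t1},\ldots,X_{td})$. Let $f_j$ and $F_j$ be the density and distribution function of the $j$th coordinate, and put $g(\mathbf x)=\prod_j f_j(x_j)$. For $0<\alpha<1$, the Rényi information of $\mathbf X$ is

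$$
I_\alpha(\mathbf X)=\frac{\log J}{\alpha-1},\qquad\text{where } J=\int f^\alpha g^{1-\alpha}. \tag{1}
$$

We have $J\le1$ by Hölder's inequality, and $J>0$ because $g(\mathbf X)>0$ almost surely. The task is to estimate $I_\alpha(\mathbf X)$ from $\mathbf X_{1:n}=(\mathbf X_1,\ldots,\mathbf X_n)$.

## 3 The Algorithm

This section describes the estimator of Póczos et al. (2010) and the standard facts that their proof and ours share.

### 3.1 Step 1: Passing to Ranks

The algorithm computes the normalized rank vectors $\hat{\mathbf Z}_1,\ldots,\hat{\mathbf Z}_n$. These stand in for the unobserved copula sample $\mathbf Z_1,\ldots,\mathbf Z_n$. The coordinates of the two samples are

$$
\hat Z_{tj}=\frac1n\,\#\{s\le n: X_{sj}\le X_{tj}\},\qquad Z_{tj}=F_j(X_{tj}).
$$

For each $j$, the variables $Z_{1j},Z_{2j},\ldots$ are independent and uniform on $(0,1)$, hence almost surely distinct. As $F_j$ is nondecreasing, they are ordered in the same way as $X_{1j},X_{2j},\ldots$. Thus, almost surely,

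$$
n\hat Z_{tj}=\#\{s\le n: Z_{sj}\le Z_{tj}\}. \tag{2}
$$

**Rationale.** The vectors $\mathbf Z_t$ are i.i.d., with a density $h$ on the unit cube that satisfies

$$
\int h^\alpha=J. \tag{3}
$$

To check this well-known identity, let $Q$ apply the quantile function of $F_j$ in coordinate $j$, and let $\mathbf U$ be uniform on $(0,1)^d$. Then $Q(\mathbf U)$ has density $g$, and applying the continuous functions $F_j$ to its coordinates returns $\mathbf U$. Put $r=f/g$, with $r=0$ where $g=0$. Since $f=rg$ almost everywhere, $\mathbb P(\mathbf Z_t\in A)=\mathbb E[\mathbb I_{\{\mathbf U\in A\}}\,r(Q(\mathbf U))]$ for every Borel set $A$. So $h=r\circ Q$, and $\int h^\alpha=\int r^\alpha g=J$.

### 3.2 Step 2: Optimizing over Graphs

Let $\mathfrak G$ be one of three families of graphs on $\{1,\ldots,n\}$: the spanning trees $\mathfrak G_{\rm ST}$, the Hamiltonian cycles $\mathfrak G_{\rm H}$, or the loopless directed graphs $\mathfrak G_{{\rm R}(k)}$ with all out-degrees equal to a fixed $k\ge1$. All of these graphs have $O(n)$ edges. With $p=d(1-\alpha)$, define

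$$
L_n(\mathbf z_{1:n})=\min_{G\in\mathfrak G}\sum_{(s,t)\in E(G)}\|\mathbf z_s-\mathbf z_t\|^p,
\qquad
H_n=\frac1{1-\alpha}\log\frac{L_n(\hat{\mathbf Z}_{1:n})}{\gamma\, n^\alpha}. \tag{4}
$$

The REGO estimate of $I_\alpha(\mathbf X)$ is $-H_n$.

**Rationale.** The constant $\gamma$ in (4) is defined by the limit theorem for independent points.

**Theorem 1** (Steele, 1988; Redmond and Yukich, 1996; Yukich, 1998; Pál et al., 2010). *Let $d\ge2$, $0<\alpha<1$ and $\mathfrak G\in\{\mathfrak G_{\rm ST},\mathfrak G_{\rm H},\mathfrak G_{{\rm R}(k)}\}$. There is a constant $\gamma=\gamma(d,\alpha,\mathfrak G)\in(0,\infty)$ such that, for i.i.d. points $\mathbf Z_1,\mathbf Z_2,\ldots$ with any density $h$ on $[0,1]^d$,*

$$
n^{-\alpha}L_n(\mathbf Z_{1:n})\to\gamma\int h^\alpha\qquad\text{almost surely.}
$$

Steele treats trees, Redmond and Yukich cover tours, and Pál et al. (Theorem 2) treat nearest-neighbor graphs. Like Póczos et al., we take this result as given. It does not apply to ranks, and it is the only result on random graphs that we use.

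**Previous work.** The closest proofs are those of Póczos et al. (2010, Theorem 2) and, for generalized nearest-neighbor graphs, Pál et al. (2010, Theorem 3). Both control $\max_t\|\hat{\mathbf Z}_t-\mathbf Z_t\|$ by the Dvoretzky–Kiefer–Wolfowitz inequality, and both require $d\ge3$ and $\alpha>1/2$. The first paper conjectures consistency for $d=2$, and the second asks whether the restrictions on $d$ and $\alpha$ can be relaxed. Tran and Han (2024) meet the same obstacle at $d=2$ in a central limit theorem for another rank-based graph statistic.

From Póczos et al. we keep the plan of comparing $\hat{\mathbf Z}_{1:n}$ with $\mathbf Z_{1:n}$, and the device of using the optimal graph of one sample as a candidate for the other. That a uniform sample fills short intervals almost in proportion to their lengths is classical. Stute (1982) and Shorack and Wellner (1982) give much finer results than the crude one proved below.

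## 4 Theory

### 4.1 Strong consistency

The following statement contains Theorem 2 of Póczos et al. (2010), which assumes in addition that $d\ge3$, $\alpha>1/2$ and $\mathbf X\in[0,1]^d$.

**Theorem 2.** *Let $d\ge2$, $0<\alpha<1$ and $\mathfrak G\in\{\mathfrak G_{\rm ST},\mathfrak G_{\rm H},\mathfrak G_{{\rm R}(k)}\}$. If $\mathbf X,\mathbf X_1,\mathbf X_2,\ldots$ are i.i.d. with a density on $\mathbb R^d$, then $-H_n\to I_\alpha(\mathbf X)$ almost surely.*

We use the bound of Chernoff (1952): for each $q>1$ there is $c>0$ such that every binomial variable $N$ with mean $\mu$ satisfies

$$
\mathbb P\big(N\notin[\mu/q,\;q\mu]\big)\le2e^{-c\mu}. \tag{5}
$$

(Since $\mathbb E x^N\le e^{(x-1)\mu}$ for $x>0$, Markov's inequality gives $\mathbb P(x^N\ge x^{x\mu})\le e^{-(x\log x-x+1)\mu}$. Take $x=q$ and $x=1/q$.)

Write $\ell_{st}=\|\mathbf Z_s-\mathbf Z_t\|$ and $\hat\ell_{st}=\|\hat{\mathbf Z}_s-\hat{\mathbf Z}_t\|$, and put $\delta_n=2\sqrt d\,n^{-2/3}$.

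**Lemma 1.** *Fix $q>1$. Almost surely, for all large $n$ and all $s,t\le n$,*

$$
\hat\ell_{st}\le q(\ell_{st}+\delta_n)\qquad\text{and}\qquad \ell_{st}\le q(\hat\ell_{st}+\delta_n).
$$

*Proof.* Cut $(0,1]$ into $m=\lceil n^{2/3}\rceil$ equal bins. For each $j$, the number of $Z_{1j},\ldots,Z_{nj}$ in a given bin is binomial with mean $\mu=n/m\sim n^{1/3}$. As $\sum_n 2dm\,e^{-c\mu}<\infty$, the bound (5) and the Borel–Cantelli lemma show that almost surely, for all large $n$, all $dm$ bin counts lie in $[\mu/q,\,q\mu]$.

Let $u_j=|Z_{sj}-Z_{tj}|$ and $\hat u_j=|\hat Z_{sj}-\hat Z_{tj}|$. By (2), the half-open interval between $Z_{sj}$ and $Z_{tj}$ holds exactly $n\hat u_j$ of the points $Z_{1j},\ldots,Z_{nj}$. It contains at least $mu_j-2$ bins and meets at most $mu_j+2$. Therefore

$$
(u_j-2/m)/q\;\le\;\hat u_j\;\le\;q(u_j+2/m).
$$

The left inequality implies $u_j\le q(\hat u_j+2/m)$. Taking Euclidean norms over $j$ and using the triangle inequality gives both claims. □

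*Proof of Theorem 2.* Fix $q>1$. Every $x\ge0$ satisfies $x+\delta_n\le q\max\{x,\delta_n/(q-1)\}$. So by Lemma 1, almost surely, for all large $n$ and all $s,t\le n$,

$$
\hat\ell_{st}^{\,p}\le q^{2p}\,\ell_{st}^{\,p}+C\delta_n^p,\qquad\text{where } C=\frac{q^{2p}}{(q-1)^p}. \tag{6}
$$

Sum (6) over the $O(n)$ edges of a graph that is optimal for $\mathbf Z_{1:n}$. Because $1/d<2/3$, we have $n\delta_n^p=o(n^{1-p/d})=o(n^\alpha)$, and hence

$$
L_n(\hat{\mathbf Z}_{1:n})\le q^{2p}L_n(\mathbf Z_{1:n})+o(n^\alpha). \tag{7}
$$

Lemma 1 is symmetric, so (7) also holds with the two samples exchanged. By Theorem 1 and (3), almost surely every limit point of $n^{-\alpha}L_n(\hat{\mathbf Z}_{1:n})$ lies in $[q^{-2p}\gamma J,\;q^{2p}\gamma J]$. Letting $q\downarrow1$ along a sequence gives $n^{-\alpha}L_n(\hat{\mathbf Z}_{1:n})\to\gamma J$ almost surely. By (1) and (4), this is the assertion. □

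**Discussion.** The proof shows where the earlier restrictions came from. Passing to ranks moves a point by about $n^{-1/2}$, which is small compared with the typical edge length $n^{-1/d}$ only if $d\ge3$. But nearby points move together, and their common displacement cancels when ranks are subtracted. The condition $\alpha>1/2$ came from using the Lipschitz constant of $\|\cdot\|^p$ on the whole cube when $p>1$. That is wasteful on short edges and leaves a total error of about $n^{1/2}$. The familiar splitting trick behind (6) avoids this loss.

The same proof covers the estimator of Pál et al. (2010), which joins each point to its $i$th nearest neighbor for every $i$ in a fixed finite nonempty set $S$. For fixed $s$, inequality (6) holds for all $t\ne s$, so it also holds between the $i$th smallest distances from point $s$ in the two samples. Summing over $s$ and $i\in S$ gives (7), and their Theorem 2 is the statement of Theorem 1 for these graphs. This answers their question for all $d\ge2$ and $0<\alpha<1$.

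## 5 Discussion and conclusion

The old proof and the new one both start from Theorem 1 and identity (3), and they differ in the passage to ranks. The old proof needs the Dvoretzky–Kiefer–Wolfowitz inequality, a subadditivity estimate for $p\le1$, a Lipschitz estimate for $p>1$, and a comparison of rates in each case. The new one needs a count of points in bins and the single inequality (6), and it covers every $d\ge2$ and $0<\alpha<1$.

The comparison (7) uses nothing about the graphs except that they have $O(n)$ edges. Any other such family for which Theorem 1 holds therefore also gives a strongly consistent rank-based estimator. The argument does not apply when $d=1$, where the information is always zero, and we have not addressed rates of convergence.

## References

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507.

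Pál, D., Póczos, B., and Szepesvári, C. (2010). Estimation of Rényi entropy and mutual information based on generalized nearest-neighbor graphs. In *Advances in Neural Information Processing Systems*, pages 1849–1857. arXiv:1003.1954.

Póczos, B., Kirshner, S., and Szepesvári, C. (2010). REGO: Rank-based estimation of Rényi information using Euclidean graph optimization. In *Proc. 13th International Conference on Artificial Intelligence and Statistics*, JMLR W&CP 9, pages 605–612.

Redmond, C. and Yukich, J. E. (1996). Asymptotics for Euclidean functionals with power-weighted edges. *Stochastic Processes and their Applications*, 61:289–304.

Shorack, G. R. and Wellner, J. A. (1982). Limit theorems and inequalities for the uniform empirical process indexed by intervals. *Annals of Probability*, 10:639–652.

Steele, J. M. (1988). Growth rates of Euclidean minimal spanning trees with power weighted edges. *Annals of Probability*, 16:1767–1787.

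Stute, W. (1982). The oscillation behavior of empirical processes. *Annals of Probability*, 10:86–107.

Tran, L. and Han, F. (2024). On a rank-based Azadkia–Chatterjee correlation coefficient. arXiv:2412.02668.

Yukich, J. E. (1998). *Probability Theory of Classical Euclidean Optimization Problems*, volume 1675 of *Lecture Notes in Mathematics*. Springer.
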